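# A SHORT PROOF OF SECOND-ORDER NECESSARY CONDITIONS FOR AN OPTIMAL CONTROL PROBLEM WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Maruyama's second-order necessary conditions for a weak local minimum of an optimal control problem with $C^2$ data, fixed end points, a convex control set and a state constraint. The critical directions are those of the original theorem, and controllability is not assumed. The multipliers are read off from a quadratic penalty minimized over a small polytope. The *extra term* is the Lebesgue integral of Kawasaki's function $E$, provided that $E$ does not take the value $+\infty$. Otherwise the term has to be read as $+\infty$: an example shows that the inequality with the Lebesgue integral can then fail.

## 1. Introduction

The subject of this paper is the following problem, called (OCP). Let $I=[0,T]$, with $T>0$ fixed. Among absolutely continuous trajectories $x\in W^n_{1,1}(I)$ and essentially bounded controls $u\in L^r_\infty(I)$, minimize

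$$\int_0^T\Phi(t,x(t),u(t))\,dt \tag{1.1}$$

under the conditions

$$\dot x(t)=\varphi(t,x(t),u(t))\quad\text{a.e. }t\in I, \tag{1.2}$$

$$x(0)=x^0,\qquad x(T)=x^1, \tag{1.3}$$

$$u(t)\in C\quad\text{a.e. }t\in I, \tag{1.4}$$

$$S(t,x(t))\le 0\quad\text{for all }t\in I. \tag{1.5}$$

The real functions $\Phi$, $S$ and the $\mathbb R^n$-valued function $\varphi$ are of class $C^2$, and $C\subset\mathbb R^r$ is convex.

Kawasaki [10], [11] discovered that infinitely many inequality constraints add an *extra term* to the second derivative of the Lagrange function. This is the *envelope-like effect*. Maruyama [12, Theorem 4.1] obtained the corresponding conditions for (OCP), assuming also that $C$ is closed with nonempty interior and that the linearized system is completely controllable. His proof quotes a second-order multiplier rule in Banach spaces, compares four variational sets, and uses Kawasaki's description of one of them and of its support function.

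Related conditions, often for more general problems, are due to Cominetti [4], Páles and Zeidan [14], Hoehener [8], and Frankowska and Osmolovskii [7]. Aronna, Bonnans and Goh [1] simplified the abstract argument by avoiding second-order tangent sets; they apply it to directions for which the extra term vanishes. In the presence of equality constraints, the usual proof has three steps. One excludes or treats separately the degenerate case, corrects a parabolic arc to a feasible one by a theorem of Lyusternik type, and applies a separation or duality theorem. Ioffe [9] proceeds instead by Ekeland's principle, metric regularity and nonsmooth penalties.

Our purpose is to prove Maruyama's theorem with these three steps replaced by one elementary lemma. It says that on a compact convex set of admissible controls near the solution, of diameter $d$, some normalized Lagrange function is bounded below by $-O(d^2)$. We apply it to a polytope of diameter $O(s^2)$ placed at $u_0+su_1$, where $u_0$ is the optimal control and $u_1$ a critical direction. The error is then $O(s^4)$, and Taylor's formula gives the first- and second-order conditions together.

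The ingredients have a history. Multipliers are obtained from a quadratic penalty in McShane [13], and penalties are used for second-order conditions in Arutyunov [2]. The small shift of the cost occurs in Clarke [3]. Finite-dimensional subproblems are combined by the finite intersection property in Dmitruk and Osmolovskii [6], among others. The facts about $E$ that we prove are essentially known from [11] and from Cominetti and Penot [5]. What we believe to be new is the derivation of the second-order condition from the lemma just described.

Section 2 contains the lemma and the resulting multiplier rule. Section 3 identifies $E$ as an upper limit. Section 4 proves the main theorem (Theorem 4.1). It also shows, in Example 4.1, that the statement in [12] is false if its extra term is read as a Lebesgue integral even when $E$ takes the value $+\infty$. No result of the cited papers is used in the proofs.

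## 2. Second-Order Necessary Conditions for a Problem with Infinitely Many Inequality Constraints

Let $Q$ be a convex subset of a Banach space $X$, and let $C(I)$ be the space of continuous real functions on $I$ with the maximum norm. Problem (P) is to minimize $f(u)$ subject to

$$g(u)\le0\ \text{ on }I,\qquad h(u)=0,\qquad u\in Q,$$

where $f$, $g$ and $h$ take values in $\mathbb R$, $C(I)$ and $\mathbb R^n$. Throughout this section $u_0$ is a local minimum solution of (P), and $f,g,h$ are of class $C^2$ near $u_0$. Put

$$G(u)=(f(u)-f(u_0),\,g(u),\,h(u)),$$

and give $\mathbb R\times C(I)\times\mathbb R^n$ the maximum of the three norms.

DEFINITION 2.1. The set $M$ consists of the triples $\mu=(\lambda_0,\Psi,c)$, where $\lambda_0\ge0$, $\Psi$ is a nonnegative Borel measure on $I$, $c$ is a row vector of length $n$, and

$$\lambda_0+\Psi(I)+|c|=1 .$$

Such a triple acts as a linear functional of norm one:

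$$\langle\mu,(\alpha,y,\eta)\rangle=\lambda_0\alpha+\int_I y\,d\Psi+c\,\eta .$$

The set $M$ is weak\* compact. Indeed, it is bounded, and it is weak\* closed because $\Psi(I)=\int_I1\,d\Psi$ and $c$ is finite-dimensional.

LEMMA 2.1. *There are an open ball $B$ about $u_0$ and a constant $N$ with the following property. If $d>0$ and $K\subset Q\cap B$ is a nonempty compact convex set of diameter at most $d$, then some $\mu\in M$ satisfies*

$$\langle\mu,G(u)\rangle\ge-Nd^2\quad\text{for all }u\in K. \tag{2.1}$$

PROOF. Choose $B$ so that $u_0$ is optimal in $B$ and $\|D^2G\|$ is bounded on $B$, say by $L$. Write $\alpha_+=\max\{\alpha,0\}$, and let $v$ minimize the $C^1$ function

$$P(u)=\big(f(u)-f(u_0)+d^2\big)_+^2+\int_I\big(g(u)(t)\big)_+^2\,dt+|h(u)|^2$$

over $K$. We have $P(v)>0$, since otherwise $v$ would be feasible with $f(v)<f(u_0)$. Hence the triple

$$\Big(\big(f(v)-f(u_0)+d^2\big)_+,\ \ g(v)_+\,dt,\ \ h(v)^*\Big),$$

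where $*$ denotes transposition, is not zero. Let $\mu$ be its positive multiple that lies in $M$. Then

$$\langle\mu,G(v)\rangle\ge-d^2,\qquad \langle\mu,DG(v)(u-v)\rangle\ge0\quad\text{for all }u\in K. \tag{2.2}$$

The first inequality holds because the first term of $\langle\mu,G(v)\rangle$ is at least $-d^2$ and the other two are nonnegative. The second is $DP(v)(u-v)\ge0$, up to a positive factor. By (2.2) and Taylor's formula at $v$, (2.1) holds with $N=1+L/2$. $\square$

DEFINITION 2.2. For $a,b\in C(I)$, put

$$\Gamma(a,b)=\{y\in C(I)\mid a+sb+s^2y\ge0\text{ on }I\text{ for all sufficiently small }s>0\}.$$

We also put $R=\{\theta(u-u_0)\mid\theta>0,\ u\in Q\}$. If $w\in R$, then $u_0+sw\in Q$ for all small $s>0$, by convexity.

THEOREM 2.1. *Let $u_1\in R$ satisfy $Df(u_0)u_1\le0$ and $Dh(u_0)u_1=0$. Put $a=-g(u_0)$ and $b=-Dg(u_0)u_1$. Then there is $\mu=(\lambda_0,\Psi,c)\in M$ such that*

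$$\Big\langle\mu,\ DG(u_0)w+\tfrac12D^2G(u_0)(u_1,u_1)\Big\rangle+\int_I y\,d\Psi\ge0 \tag{2.3}$$

*for all $w\in R$ and all $y\in\Gamma(a,b)$.*

PROOF. Denote the left side of (2.3) by $\Lambda(\mu;w,y)$. The sets $\{\mu\in M\mid\Lambda(\mu;w,y)\ge-\varepsilon\}$, with $\varepsilon>0$, are closed in the compact set $M$. It therefore suffices to show that any finitely many of them have a common point.

Fix $w_1,\dots,w_m\in R$ and $y_1,\dots,y_m\in\Gamma(a,b)$, and put

$$p_i(s)=u_0+su_1+s^2w_i .$$

For small $s>0$ this point lies in $B$. It also lies in $Q$, being the midpoint of $u_0+2su_1$ and $u_0+2s^2w_i$. The convex hull of $p_1(s),\dots,p_m(s)$ has diameter $O(s^2)$, so Lemma 2.1 gives $\mu_s\in M$ with

$$\langle\mu_s,G(p_i(s))\rangle\ge-O(s^4),\qquad i=1,\dots,m. \tag{2.4}$$

Taylor's formula at $u_0$ gives, in norm,

$$G(p_i(s))=G(u_0)+sDG(u_0)u_1+s^2\Big(DG(u_0)w_i+\tfrac12D^2G(u_0)(u_1,u_1)\Big)+o(s^2).$$

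Here $G(u_0)+sDG(u_0)u_1=(sDf(u_0)u_1,\,-a-sb,\,0)$. The first component is nonpositive, and the second is at most $s^2y_i$ for small $s$. Therefore

$$\langle\mu_s,G(p_i(s))\rangle\le s^2\Lambda(\mu_s;w_i,y_i)+o(s^2). \tag{2.5}$$

Given $\varepsilon>0$, (2.4) and (2.5) show that $\Lambda(\mu_s;w_i,y_i)\ge-\varepsilon$ for all $i$ once $s$ is small. $\square$

REMARK 2.1. The points $p_i(s)$ need not satisfy $g\le0$ or $h=0$, and they are never corrected. This is why neither surjectivity of $Dh(u_0)$ nor an interior point of $Q$ is required. The finite dimension of the range of $h$ is used for the compactness of $M$.

## 3. Characterization of the Envelope Function

In this section $a,b\in C(I)$ satisfy

$$a\ge0\ \text{ on }I,\qquad b(t)\ge0\ \text{ whenever }a(t)=0. \tag{3.1}$$

DEFINITION 3.1 (Kawasaki [11]). A point $t\in I$ belongs to $T_0$ if some sequence $\{t_j\}\subset I$ satisfies

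$$t_j\to t,\qquad a(t_j)>0,\qquad -b(t_j)/a(t_j)\to+\infty. \tag{3.2}$$

The function $E:I\to[-\infty,+\infty]$ is given by

$$E(t)=\begin{cases}\sup\Big\{\limsup\limits_{j\to\infty}\dfrac{b(t_j)^2}{4a(t_j)}\ \Big|\ \{t_j\}\text{ satisfies (3.2)}\Big\}&\text{if }t\in T_0,\\[2mm] 0&\text{if }t\notin T_0\text{ and }a(t)=b(t)=0,\\ -\infty&\text{otherwise.}\end{cases}$$

Put $q(s,t)=-(a(t)+sb(t))/s^2$ for $s>0$. Where $a(t)>0$, completing the square gives

$$q(s,t)=\frac{b(t)^2}{4a(t)}-a(t)\Big(\frac1s+\frac{b(t)}{2a(t)}\Big)^2. \tag{3.3}$$

LEMMA 3.1. *For every $t\in I$,*

$$E(t)=\limsup_{s\downarrow0,\ \tau\to t}q(s,\tau), \tag{3.4}$$

*where $\tau=t$ is allowed. In particular, $E$ is upper semicontinuous. Moreover, $E(t)>-\infty$ if and only if $a(t)=b(t)=0$.*

PROOF. Let $e(t)$ be the right side of (3.4). If $a(t)>0$ or $b(t)>0$, then $t\notin T_0$ and $q(s,\tau)\to-\infty$, so $E(t)=e(t)=-\infty$.

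By (3.1), the remaining case is $a(t)=b(t)=0$. Then $E(t)\ge0$ by definition, and $e(t)\ge0$ because $q(s,t)=0$.

If $\{t_j\}$ satisfies (3.2), then $s_j=-2a(t_j)/b(t_j)$ is positive for large $j$ and tends to $0$. By (3.3), $q(s_j,t_j)=b(t_j)^2/(4a(t_j))$. Hence $e(t)\ge E(t)$.

For the reverse inequality we may assume $e(t)>0$. Take $s_j\downarrow0$ and $t_j\to t$ with $0<q(s_j,t_j)\to e(t)$. Then $a(t_j)+s_jb(t_j)<0$. Thus $b(t_j)<0$, so $a(t_j)>0$ by (3.1), and $-b(t_j)/a(t_j)>1/s_j$. Hence $\{t_j\}$ satisfies (3.2), and (3.3) gives $e(t)\le E(t)$. $\square$

LEMMA 3.2. *If $E(t)<+\infty$ for all $t\in I$, then some sequence $\{y_k\}\subset\Gamma(a,b)$ decreases pointwise to $E$.*

PROOF. Being upper semicontinuous on a compact set, $E$ is bounded above. The usual Lipschitz approximations

$$y_k(t)=\frac1k+\max\Big\{-k,\ \sup_{\tau\in I}\big(E(\tau)-k|t-\tau|\big)\Big\}$$

are therefore continuous, satisfy $y_k>E$, and decrease to $E$.

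Suppose that $y_k\notin\Gamma(a,b)$. Then there are $s_j\downarrow0$ and $t_j\in I$ with $q(s_j,t_j)>y_k(t_j)$. At a cluster point $t$ of $\{t_j\}$, (3.4) gives $E(t)\ge y_k(t)$, a contradiction. $\square$

## 4. Second-Order Necessary Conditions for the Problem (OCP)

DEFINITION 4.1. A pair $z_0=(x_0,u_0)$ satisfying (1.2)–(1.5) is a *local minimum solution* of (OCP) if it minimizes (1.1) among all such pairs close to it in the norm $\max\{\|x\|_1,\|\dot x\|_1,\|u\|_\infty\}$.

Fix such a pair. The symbol $[t]$ indicates evaluation along it, as in $\varphi_x[t]=\varphi_x(t,x_0(t),u_0(t))$. For $w\in L^r_\infty(I)$, let $\xi_w$ solve

$$\dot\xi=\varphi_x[t]\xi+\varphi_u[t]w,\qquad\xi(0)=0. \tag{4.1}$$

We first eliminate the state in the standard way. The mapping

$$(x,u)\mapsto x-x^0-\int_0^{\,\cdot}\varphi(\tau,x(\tau),u(\tau))\,d\tau$$

from $C(I)^n\times L^r_\infty(I)$ to $C(I)^n$ is of class $C^2$, since the derivatives of $\varphi$ up to order two are uniformly continuous on bounded sets. Its derivative in $x$ is the identity minus a Volterra operator, hence invertible. By the implicit function theorem, for $u$ near $u_0$ equation (1.2) has a solution $x_u$ with $x_u(0)=x^0$, and $u\mapsto x_u\in C(I)^n$ is of class $C^2$. Its derivative at $u_0$ is $w\mapsto\xi_w$. By (1.2), we also have $\|\dot x_u-\dot x_0\|_\infty\to0$ as $u\to u_0$.

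Thus $u_0$ is a local minimum solution of (P) for $X=L^r_\infty(I)$, $Q=\{u\in X\mid u(t)\in C\text{ a.e.}\}$ and the $C^2$ mappings

$$f(u)=\int_I\Phi(t,x_u,u)\,dt,\qquad g(u)(t)=S(t,x_u(t)),\qquad h(u)=x^1-x_u(T).$$

Given $\mu=(\lambda_0,\Psi,c)\in M$, define the Hamiltonian $H$ and the adjoint function $\lambda$ by

$$H(t,x,u)=\lambda_0\Phi(t,x,u)-\lambda(t)^*\varphi(t,x,u),$$

$$-\lambda(t)^*=-c+\int_t^TH_x[\tau]\,d\tau+\int_{(t,T]}S_x[\tau]\,d\Psi(\tau). \tag{4.2}$$

This is a linear Volterra equation with bounded data, so it has a unique solution $\lambda\in L^n_\infty(I)$. For a pair $z=(\xi,w)$, put

$$\Omega(z)=\int_I\begin{pmatrix}\xi\\ w\end{pmatrix}^{\!*}\begin{pmatrix}H_{xx}[t]&H_{xu}[t]\\ H_{ux}[t]&H_{uu}[t]\end{pmatrix}\begin{pmatrix}\xi\\ w\end{pmatrix}dt+\int_I\xi^*S_{xx}[t]\,\xi\,d\Psi .$$

LEMMA 4.1. *For all $\mu\in M$ and $w\in L^r_\infty(I)$,*

$$\langle\mu,DG(u_0)w\rangle=\int_IH_u[t]w\,dt,\qquad\langle\mu,D^2G(u_0)(w,w)\rangle=\Omega(\xi_w,w).$$

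PROOF. For $u$ near $u_0$, put $\delta=x_u-x_0$. Multiply (4.2) by $\dot\delta(t)$ and integrate. Since $\delta(0)=0$, Fubini's theorem gives

$$-\int_I\lambda^*\dot\delta\,dt=-c\,\delta(T)+\int_IH_x[t]\delta\,dt+\int_IS_x[t]\delta\,d\Psi .$$

Since $h(u)=-\delta(T)$ and $\dot\delta=\varphi(t,x_u,u)-\varphi[t]$, it follows that

$$\begin{aligned}\langle\mu,G(u)-G(u_0)\rangle={}&\int_I\big\{H(t,x_u,u)-H[t]-H_x[t]\delta\big\}\,dt\\&+\int_I\big\{S(t,x_u)-S[t]-S_x[t]\delta\big\}\,d\Psi .\end{aligned}$$

For $u=u_0+sw$ we have $\delta=s\xi_w+o(s)$ uniformly on $I$. The right side is then

$$s\int_IH_u[t]w\,dt+\frac{s^2}2\,\Omega(\xi_w,w)+o(s^2).$$

Comparing the coefficients of $s$ and $s^2$ proves the lemma. $\square$

DEFINITION 4.2. A pair $z_1=(x_1,u_1)$ is a *critical direction* if

$$\int_I\{\Phi_x[t]x_1+\Phi_u[t]u_1\}\,dt\le0, \tag{4.3}$$

$$S_x[t]x_1(t)\le0\quad\text{on }I(z_0)=\{t\in I\mid S[t]=0\}, \tag{4.4}$$

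$$x_1=\xi_{u_1},\qquad x_1(T)=0, \tag{4.5}$$

$$u_1\in R=\{\theta(u-u_0)\mid\theta>0,\ u\in Q\}. \tag{4.6}$$

These are the conditions (4.12)–(4.15) of [12]. For a critical direction, the functions $a(t)=-S[t]$ and $b(t)=-S_x[t]x_1(t)$ satisfy (3.1). We write $E(t;z_0,z_1)$ for the associated function $E$, and put

$$I(z_0,z_1)=\{t\in I\mid a(t)=b(t)=0\}.$$

In [12] the extra term arises from a support function, as twice the quantity

$$\mathcal E(\Psi)=\inf\Big\{\int_Iy\,d\Psi\ \Big|\ y\in C(I),\ y\ge E(\,\cdot\,;z_0,z_1)\Big\};$$

see the proof of Lemma 4.2 there. By Lemma 3.2 and monotone convergence,

$$\mathcal E(\Psi)=\begin{cases}\displaystyle\int_IE(t;z_0,z_1)\,d\Psi(t)&\text{if }E(t;z_0,z_1)<+\infty\text{ for all }t\in I,\\[2mm]+\infty&\text{otherwise,}\end{cases} \tag{4.7}$$

the second case being an infimum over the empty set. The integral notation is used in [12] for both cases. Example 4.1 will show that they must be distinguished.

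THEOREM 4.1. *Let $z_0$ be a local minimum solution of (OCP), and let $z_1$ be a critical direction. Then there are $\lambda_0\ge0$, a finite nonnegative Borel measure $\Psi$ on $I$ and $\lambda\in L^n_\infty(I)$, not all zero, with the following properties.*

[complementarity]

$$\Psi(I\setminus I(z_0))=\Psi(I\setminus I(z_0,z_1))=0. \tag{4.8}$$

[local minimum principle] *The adjoint equation (4.2) holds for some row vector $c$, and for a.e. $t\in I$,*

$$H_u[t](v-u_0(t))\ge0\quad\text{for all }v\in C. \tag{4.9}$$

[second-order condition] *With $\mathcal E(\Psi)$ as in (4.7),*

$$\Omega(z_1)+2\,\mathcal E(\Psi)\ge0. \tag{4.10}$$

PROOF. Suppose first that $E<+\infty$ on $I$. By (4.3), (4.5) and (4.6), Theorem 2.1 applies to $u_1$. Take the resulting $\mu\in M$, and define $\lambda$ by (4.2). Insert the functions $y_k$ of Lemma 3.2 into (2.3). Lemma 4.1 and monotone convergence give

$$\int_IH_u[t]w\,dt+\tfrac12\Omega(z_1)+\int_IE\,d\Psi\ge0\quad\text{for all }w\in R. \tag{4.11}$$

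The choice $w=0$ gives (4.10). In particular $\int_IE\,d\Psi$ is finite. Since $E=-\infty$ outside $I(z_0,z_1)\subset I(z_0)$, this proves (4.8). Replacing $w$ by $\theta w$ in (4.11) and letting $\theta\to+\infty$, we obtain

$$\langle\mu,DG(u_0)w\rangle=\int_IH_u[t]w\,dt\ge0\quad\text{for all }w\in R. \tag{4.12}$$

Suppose next that $E$ takes the value $+\infty$, so that (4.10) is automatic. The zero direction is critical, and its function $E$ is nonpositive. By the first case, there is $\mu\in M$ satisfying (4.12) and $\Psi(I\setminus I(z_0))=0$. Taking $w=u_1$ in (4.12) and using (4.3) and (4.5), we get $\int_Ib\,d\Psi\le0$. Since $b\ge0$ on $I(z_0)$, (4.8) follows again.

In both cases, take $w=1_A\,(v-u_0)$ in (4.12), where $v\in C$ and $A\subset I$ is measurable. As $A$ is arbitrary, $H_u[t](v-u_0(t))\ge0$ a.e. Letting $v$ run through a countable dense subset of $C$ gives (4.9).

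Finally, if $\lambda_0$, $\Psi$ and $\lambda$ all vanished, then (4.2) would give $c=0$, contrary to $\mu\in M$. $\square$

REMARK 4.1. The nondecreasing function $\psi$ of [12] is given by $\psi(0)=0$ and $\psi(t)=\Psi([0,t])$ for $t>0$. Since $E$ is a Borel function, the completion of $\Psi$ is not needed. Thus Theorem 4.1 gives [12, Theorem 4.1], with the extra term (4.7), without assuming controllability, closedness of $C$ or $\operatorname{int}C\ne\emptyset$.

The system (4.1) is called *completely controllable* if $w\mapsto\xi_w(T)$ maps $L^r_\infty(I)$ onto $\mathbb R^n$. We need this property only to recover the normal form [12, Corollary 4.1].

COROLLARY 4.1. *Suppose that (4.1) is completely controllable. Suppose also that some $\bar w\in\operatorname{int}Q-u_0$ satisfies $\xi_{\bar w}(T)=0$ and $S[t]+S_x[t]\xi_{\bar w}(t)<0$ on $I$. Then $\lambda_0>0$ in Theorem 4.1.*

PROOF. Let $\lambda_0=0$. Then (4.12) with $w=\bar w$ gives $\int_IS_x[t]\xi_{\bar w}\,d\Psi\ge0$. The integrand is negative on $I(z_0)$, so $\Psi=0$ by (4.8). Applied to $\bar w+w$, (4.12) now gives $c\,\xi_w(T)\le0$ for all small $w$. Controllability yields $c=0$, a contradiction. $\square$

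The next example satisfies all the assumptions of [12, Theorem 4.1]. It shows that the second line of (4.7) cannot be replaced by the Lebesgue integral.

EXAMPLE 4.1. Let $T=5$, $n=r=3$, $C=\mathbb R^3$ and $x^0=x^1=0$, and write $x=(\alpha,\beta,\gamma)^*$. Choose smooth functions $\kappa,\omega,\rho$ on $\mathbb R$ such that

- $\kappa=0$ on $[1,4]$ and $\kappa>0$ elsewhere;
- $\omega$ is supported in $[1,4]$ and has integral $1$;
- $\rho=1$ near $t=2$ and $\rho=0$ near $t=3$.

Put $\varphi=\kappa(t)u$, $\Phi=\omega(t)(\gamma-\alpha^2)$ and

$$-S=(t-2)^4(t-3)^4+\rho(t)\{\beta+(t-2)\alpha\}+(1-\rho(t))\{\gamma+(t-3)\beta\}.$$

The system is completely controllable. Every trajectory has a constant value $(\alpha,\beta,\gamma)^*$ on $[1,4]$, and its cost is $\gamma-\alpha^2$. Every such value is compatible with (1.2) and (1.3).

The pair $z_0=(0,0)$ is a local minimum solution. Indeed, for a nearby feasible pair, (1.5) at $t=2-\frac12\alpha^{1/3}$ and at $t=3-\frac12\beta^{1/3}$ (real cube roots) gives

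$$\beta\ge\tfrac14|\alpha|^{4/3},\qquad\gamma\ge\tfrac14|\beta|^{4/3}.$$

Hence $\gamma\ge4^{-7/3}|\alpha|^{16/9}\ge\alpha^2$ when $\alpha$ is small.

Choose $z_1$ satisfying (4.5) with $x_1=(1,0,0)^*$ on $[1,4]$. We have $a(t)=(t-2)^4(t-3)^4$ and $I(z_0)=\{2,3\}$, while $b(t)=\rho(t)(t-2)$ on $[1,4]$. So $z_1$ is critical. Letting $t_j\uparrow2$ shows that $E(2)=+\infty$. Since $b$ vanishes near $3$, we have $E(3)=0$.

Now let $(\lambda_0,\Psi,\lambda)\ne0$ satisfy (4.2), (4.8) and (4.9). Then $\Psi$ consists of masses $m_2$ and $m_3$ at the points $2$ and $3$. By (4.9), $\lambda=0$ a.e. outside $[1,4]$. Equation (4.2) for $t>4$ gives $c=0$, and for $t<1$ it gives

$$\lambda_0(0,0,1)-m_2(0,1,0)-m_3(0,0,1)=0 .$$

Thus $m_2=0$ and $m_3=\lambda_0$. Moreover $\lambda_0>0$, since otherwise all the multipliers vanish. With the Lebesgue integral we therefore obtain

$$\Omega(z_1)+2\int_IE\,d\Psi=-2\lambda_0+2m_3E(3)=-2\lambda_0<0$$

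for every admissible choice of multipliers.

## 5. Conclusion

The complementarity condition, the local minimum principle and the second-order condition for (OCP) all follow from the single inequality (4.11). That inequality comes from minimizing a quadratic penalty over a polytope of diameter $O(s^2)$, and its extra term comes from completing a square. Beyond calculus and Lebesgue integration, the proof uses only the weak\* compactness of measures and the smooth dependence of a trajectory on its control. The extra term is a Lebesgue integral whenever $E<+\infty$ on $I$, and Example 4.1 shows that this proviso cannot be dropped.

## References

[1] ARONNA, M. S., BONNANS, J. F. and GOH, B. S.: *Second order analysis of control-affine problems with scalar state constraint*, Mathematical Programming, **160** (2016), 115–147; arXiv:1411.1719.

[2] ARUTYUNOV, A. V.: *Optimality conditions: Abnormal and degenerate problems*, Kluwer, Dordrecht, (2000).

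[3] CLARKE, F. H.: *A new approach to Lagrange multipliers*, Mathematics of Operations Research, **1** (1976), 165–174.

[4] COMINETTI, R.: *Metric regularity, tangent sets, and second-order optimality conditions*, Applied Mathematics and Optimization, **21** (1990), 265–287.

[5] COMINETTI, R. and PENOT, J.-P.: *Tangent sets of order one and two to the positive cones of some functional spaces*, Applied Mathematics and Optimization, **36** (1997), 291–312.

[6] DMITRUK, A. V. and OSMOLOVSKII, N. P.: *On the proof of Pontryagin's maximum principle by means of needle variations*, arXiv:1412.2363, (2014).

[7] FRANKOWSKA, H. and OSMOLOVSKII, N. P.: *Strong local minimizers in optimal control problems with state constraints: Second-order necessary conditions*, SIAM Journal on Control and Optimization, **56** (2018), 2353–2376.

[8] HOEHENER, D.: *Variational approach to second-order optimality conditions for control problems with pure state constraints*, SIAM Journal on Control and Optimization, **50** (2012), 1139–1173.

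[9] IOFFE, A. D.: *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647, (2019).

[10] KAWASAKI, H.: *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Mathematical Programming, **41** (1988), 73–96.

[11] KAWASAKI, H.: *Second order necessary optimality conditions for minimizing a sup-type function*, Mathematical Programming, **49** (1991), 213–229.

[12] MARUYAMA, Y.: *Second-order necessary conditions for an optimal control problem with state constraints*, Bulletin of Informatics and Cybernetics, **24** (1990), 53–69.

[13] McSHANE, E. J.: *The Lagrange multiplier rule*, American Mathematical Monthly, **80** (1973), 922–925.

[14] PÁLES, Z. and ZEIDAN, V.: *First- and second-order necessary conditions for control problems with constraints*, Transactions of the American Mathematical Society, **346** (1994), 421–453.
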